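# Missing Information Determines the Warm-Start Mixing Time of Log-Concave Two-Block Gibbs Samplers up to a Factor Nearly Linear in the Parameter Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a parameter $X\in\mathbb R^p$ and a latent vector $Y\in\mathbb R^n$ have a jointly log-concave density, and let $T$ be the largest eigenvalue of $(E\,\mathrm{Var}(X|Y))^{-1}\mathrm{Var}(X)$. The two-block Gibbs sampler is shown to mix from a warm start in $O(pT)$ iterations, up to powers of logarithms of $p$, the warmness and the accuracy. The bound does not depend on $n$ and requires no smoothness or strong convexity. Order $T$ iterations are always necessary, and order $pT$ can be necessary for each $T\ge2$. A variance inequality and an overlap inequality for log-concave pairs are established along the way. The main proof uses a logarithmic Sobolev inequality from a recent preprint.

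**Keywords:** Gibbs sampler; data augmentation; fraction of missing information; log-concavity; mixing time

## Introduction

This paper asks how much variance-covariance matrices can say about the convergence of a two-block Gibbs sampler. Nygren [1] studied the question for hierarchical models with normal priors and log-concave likelihoods. He strengthened the variance inequality of Raiffa and Schlaifer [2] for those models, and used it to bound the correlation structure of the sampler by that of the prior. Such bounds need the normal prior structure, and can be far from the actual rate.

The natural posterior quantity is the Bayesian fraction of missing information, the largest lag-one autocorrelation of a linear function of the parameter [3, 4]. It equals $1-1/T$. It is the exact convergence rate for normal targets, and approximations of this kind are widely used to compare samplers for other targets [4, 5]. In general it gives only a lower bound on the mixing time, since a nonlinear function may move more slowly than every linear one.

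Our main result supplies the upper bound for all jointly log-concave targets. From a warm start, nonlinear functions cost at most a factor $p$, up to logarithms, however many latent variables there are. The factor $p$ is attained. A bound of this kind cannot hold for the spectral gap, which can tend to zero as $n$ grows while $p=1$ and $T$ stays bounded.

The closest general bounds depend on other quantities. Ascolani, Lavenant and Zanella [6] obtain sharp rates in terms of a condition number. Kook and Vempala [7] treat coordinate updates on convex bodies, with a number of sweeps quadratic in the total dimension. Sharp results are also known for the proximal sampler [8] and for a class of slice samplers [9]. We know of no earlier upper bound of order $pT$.

Two inequalities make it possible to ignore $n$. The first shows that $\mathrm{Var}(X|Y)$, measured relative to its mean, cannot be concentrated on a few random directions. The second bounds the overlap between the target and its translates in the parameter. It rests on the centered form of the logarithmic Brunn–Minkowski inequality, whose method is due to OpenAI [10] and was extended to the centered case by Liu, Sun and Xiong [11]. We also use the logarithmic Sobolev inequality of the preprint [12], Eldan's stochastic localization [13], and Chen and Eldan's idea of applying localization to conductance [14].

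The next section states the main theorems. We then introduce the sampler and derive its mixing time. Four lemmas on the transition kernel follow, and are combined to prove the main result. The longer proofs are in the appendices.

## Main Theorems

Throughout, $(X,Y)$ has a log-concave density $\pi=e^{-U}$ on $\mathbb R^p\times\mathbb R^n$, and $\pi_X=e^{-V}$ is the density of $X$. Put
$$\Sigma=\mathrm{Var}(X),\quad M=\mathrm{Var}(X|Y),\quad \bar M=EM,\quad T=\lambda_{\max}(\bar M^{-1}\Sigma).$$
The letters $c,C$ denote positive universal constants, and $L$ denotes a quantity of the form $C\log^C(ep)$. All three may change between occurrences. We write $G$ for a standard normal vector and $\mathrm{KL}$ for relative entropy.

### A Variance Inequality

By Jensen's inequality the left side below is at most $p$.

**Theorem 1** *For every jointly log-concave pair,*
$$E\,\mathrm{Tr}\big[(\bar M^{-1/2}M\bar M^{-1/2})^{1/2}\big]\ge p/L .$$

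The proof is in Appendix A. Log-concavity of the conditional laws alone is not enough.

**Example 1** *Let $X$ be standard normal, and let $Y$ reveal a uniformly chosen index together with all the other coordinates. Then $M$ has rank one and the left side equals $\sqrt p$.*

### An Overlap Inequality

For $w\in\mathbb R^p$ define
$$\omega(x,w)=\int\min\{\pi(x+w,y),\pi(x-w,y)\}\,dy,\qquad \Phi(w)=-\log\int\omega(x,w)\,dx .$$
The function $\omega$ is log-concave by Prékopa's theorem, and $\omega(x,w)\le\pi_X(x)$.

**Theorem 2** *Let $\rho$ be a law with the same $Y$-marginal as $\pi$, with finite $\mathrm{KL}(\rho\|\pi)$, and with $E_\rho X-E_\pi X=2w$. Then for $0<\epsilon<1$,*
$$\Phi(\epsilon w)\le \mathrm{KL}(\rho\|\pi)-(2p+1)\log(1-\epsilon^2).$$

The proof is in Appendix B.

### A Correlation Inequality

Write $\mathcal E(f)=E\,\mathrm{Var}(f(X)|Y)$. The number $T$ is the best constant in $\mathrm{Var}f(X)\le T\mathcal E(f)$ for linear $f$. Our main theorem covers all bounded functions.

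**Theorem 3** *For every jointly log-concave pair, every measurable $f$ with $|f|\le1$, and every $0<\varepsilon<1$,*
$$\mathrm{Var}f(X)\le C\,pT\log^C(ep/\varepsilon)\,\mathcal E(f)+\varepsilon .$$

## A Model and a Sampler

**Definition 1** *The two-block Gibbs sampler draws $Y_{k+1}$ from $\pi(y|X_k)$ and then $X_{k+1}$ from $\pi(x|Y_{k+1})$. A start is $M_0$-warm if the density of $X_0$ is at most $M_0\pi_X$. Let $t_{\rm mix}(M_0,\varepsilon)$ be the least $k$ such that $X_k$ is within total variation distance $\varepsilon$ of $\pi_X$ for every such start.*

This covers the hierarchical model of [1], with $X$ the hyperparameter and $Y$ the random effects in a centered, non-centered or partially centered linear parameterization. The normal priors may be replaced by log-concave location families, and convex constraints are allowed.

**Corollary 1** *For every jointly log-concave pair, $M_0\ge1$ and $0<\varepsilon<1$,*
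$$t_{\rm mix}(M_0,\varepsilon)\le C\,pT\log^C(epM_0/\varepsilon),\qquad t_{\rm mix}(4,1/4)\ge cT .$$

*Proof* The transition operator $P$ of $(X_k)$ is a positive self-adjoint contraction with Dirichlet form $\mathcal E$ [3]. Let $M_0f_k$ be the density of $X_k$ relative to $\pi_X$, and let $v_k=\mathrm{Var}f_k(X)$. Then $0\le f_k\le1$ and $v_k-v_{k+1}\ge\mathcal E(f_k)$. Theorem 3 with error $(\varepsilon/M_0)^2$ gives the upper bound.

For the lower bound, suppose $f(X)$ is log-concave with mean zero and variance one. Its density is at most one, and $1/e\le \Pr(f\ge0)\le1-1/e$. Conditioning on $f\ge0.1$ therefore gives a 4-warm start. In stationarity $E(f(X_k)-f(X_0))^2\le2k\mathcal E(f)$, so from this start $\Pr(f(X_k)<0)\le800k\mathcal E(f)$. Hence
$$t_{\rm mix}(4,1/4)\ge c\,\mathrm{Var}f(X)/\mathcal E(f).\tag{1}$$
Now take the best linear $f$. □

The factor $p$ cannot be reduced.

**Example 2** *Let $X'\in\mathbb R^{p-1}$ have independent standard Laplace coordinates, let $\xi$ be standard exponential, and let $Y\sim N(0,a)$, all independent. Put $X_1=\|X'\|_1+\xi+Y$ and $X=(X_1,X')$. The pair is log-concave and $T=1+a/p$. The function $f=X_1-\|X'\|_1$ has a log-concave law, variance $1+a$ and $\mathcal E(f)=1$. By (1), $t_{\rm mix}(4,1/4)\ge cpT$ whenever $T\ge2$.*

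The additive error in Theorem 3 is also needed.

**Example 3** *Give $(s,r,z)$ the density proportional to $e^{-s}$ on the set where $s\ge0$, $|r|\le1$, $z\in[-1,1]^N$ and $|r|+\|z\|_\infty\le3-s/N$. Put $X=s+r$ and $Y=(s-r,z)$. The last constraint is inactive for $s\le N$, so $T$ stays bounded as $N\to\infty$.*

*For $2N\le s\le2N+6$, the density of $(s,r)$ is proportional to $e^{-s}(3-s/N-|r|)_+^N$, so $E[r^2|s]\le C/N^2$. Let $f$ be the tent function on $[2N+2,2N+4]$. Then $\mathcal E(f)\le E(f(s+r)-f(s-r))^2\le CN^{-2}\mathrm{Var}f(X)$.*

## Bounds for the Transition Kernel

### Results Quoted from the Literature

A vector $\xi$ has *subgaussian parameter* $a$ if $E\exp(\langle\theta,\xi-E\xi\rangle^2/a^2)\le2$ for all unit $\theta$. It has *log-Sobolev constant* $\kappa$ if $\mathrm{Ent}\,f^2\le2\kappa E|\nabla f|^2$ for all smooth $f$.

**Fact 1** ([12]) *A log-concave density with subgaussian parameter $a$ has log-Sobolev constant $Ca^2$.*

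**Fact 2** ([15, 16]) *An isotropic log-concave $\xi\in\mathbb R^p$ has Poincaré constant at most $C\log(ep)$. For every seminorm, $E\|\xi\|\le C\log(ep)E\|G\|$.*

### Directions with Large Overlap

Lemmas 1 to 4 are proved in Appendix C. Part (a) of the first is a version of the Gaussian comparison arguments of [16, 17].

**Lemma 1** *Let $\xi\in\mathbb R^p$ be isotropic and log-concave, let $0<\delta<1/10$, and put $\ell=\log(ep/\delta)$.*

*(a) There is a coupling of $\xi$ and $G$ with $\|E[\xi|G]-(c/\ell)G\|_{L^2}\le\sqrt{p\delta}$.*

*(b) There is a convex set $K$ with $\Pr(\xi\in K)\ge1-3\delta$ such that $\xi$, conditioned on $K$, has subgaussian parameter $C\ell^{3/2}$.*

The direction in which the sampler moves most slowly can depend on its position. The next lemma matches any random direction with translations of large overlap.

**Lemma 2** *Suppose $\bar M=I$, and let $u$ be a symmetrically distributed unit vector. There are $k\in[1/2,4p]$ and a measurable map $w:\mathbb R^p\to\mathbb R^p$ such that $\zeta=ku+\sqrt k\,G$, with $G$ independent of $u$, satisfies*
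$$E\langle u,w(\zeta)\rangle\ge \frac{k}{L\sqrt p},\qquad E\,\Phi(w(\zeta))\le Ck .$$

### Local Overlap and Conductance

The following assumption is temporary.

**Assumption 1** *$\bar M=I$, the function $U$ is finite and smooth with bounded Hessian, and $X$ has log-Sobolev constant $\kappa$.*

Since $\Sigma\ge\bar M$, we have $\kappa\ge1$. Let $Z_t=tX+B_t$, where $B$ is an independent Brownian motion. Define
$$R(w)=\max\{U(X+w,Y),U(X-w,Y)\}-U(X,Y).$$
This is a random even convex function of $w$.

**Lemma 3** *Let Assumption 1 hold, $t\ge1/\kappa$ and $0<\delta<1/10$. With probability at least $1-2\delta$,*
$$\Pr(R(w)\ge1\,|\,Z_t)\le L\log(e/\delta)\sqrt{p\kappa t}\,|w|\quad\text{for all }w.\tag{2}$$
*With probability at least $1-C\delta$,*
$$R(w)<1\quad\text{for all }|w|\le\delta/p^3.\tag{3}$$

**Lemma 4** *Let Assumption 1 hold, $0<\delta<1/10$ and $\ell=\log(ep/\delta)$. For every Borel set $A$ and measurable $g$,*
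$$\pi_X(A)(1-\pi_X(A))\le C\ell^C\sqrt{p\kappa}\;E(1_A(X)-g(Y))^2+C\ell\delta .$$

*Proof of Theorem 3* Normalize so that $\bar M=I$ and $\Sigma\le TI$. Take $\delta=c(\varepsilon/p)^2$. By Lemma 1(b), conditioning $X$ on a convex set $K$ of probability at least $1-3\delta$ gives it subgaussian parameter $C\ell^{3/2}\sqrt T$. Joint log-concavity is preserved.

The conditioned pair has $\bar M\ge cI$. To see this, fix a unit vector $v$ and put $\sigma^2=v^TMv$. Given $Y$, the density of $\langle v,X\rangle$ is at most $1/\sigma$. Its variance after conditioning is therefore at least $c\sigma^2$ whenever $\Pr(X\in K|Y)\ge1/2$. The remaining values of $Y$ have probability at most $6\delta$, while $E\sigma^2=1$ and $E\sigma^4\le C$ by (6) below.

Add small independent normal noise to both blocks, which cannot decrease $\bar M$, and renormalize. By Fact 1, Assumption 1 now holds with $\kappa=C\ell^3T$. Apply Lemma 4 with $g(y)$ the original conditional probability of $A$. Letting the noise tend to zero and removing the conditioning gives, for the original pair,
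$$\pi_X(A)(1-\pi_X(A))\le m\,\mathcal E(1_A)+C\ell\delta,\qquad m=C\ell^C\sqrt{pT}.\tag{4}$$

Let $F$ be the positive or negative part of $f$ minus its median. Let $X,X'$ be conditionally independent copies given $Y$. Integrating (4) over the sets $\{F^2>s\}$, $0<s<4$, gives
$$EF^2\le mE|F^2(X)-F^2(X')|+C\ell\delta\le Cm\sqrt{\mathcal E(f)\,EF^2}+C\ell\delta .$$
Thus $EF^2\le Cm^2\mathcal E(f)+C\ell\delta$. Add the two parts. □

## Concluding Discussion

For a jointly log-concave target, the matrices $\mathrm{Var}(X)$ and $E\,\mathrm{Var}(X|Y)$ place the warm-start mixing time between $T$ and $pT$, up to logarithms. Either block may be taken as $X$. With a fixed number of hyperparameters, comparing log-concave parameterizations by their fractions of missing information is therefore accurate up to constants, uniformly in the number of random effects.

We have not tried to minimize the logarithmic powers. Example 3 shows that rare regions can be much slower than these bounds suggest, so some dependence on the start is unavoidable. Models with unknown variance components are usually not jointly log-concave and are not covered.

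## Appendix A: The Variance Inequality

Assume $\bar M=I$. Let $D=X-X'$, where $X,X'$ are conditionally independent copies given $Y$. Let $\psi$ be the Legendre transform of $\theta\mapsto\log Ee^{\langle\theta,D\rangle}$, and put $\mathcal Z_k=\{\psi\le k\}$ for $k\ge1$.

By convexity, $\mathcal Z_k\subset(k/j)\mathcal Z_j$ for $j\le k$, and the gauge satisfies $\|x\|_{\mathcal Z_k}\le1+\psi(x)/k$. By the variational formula for entropy, $E\psi(E[D|\zeta])$ is at most the mutual information $I(D;\zeta)$, for any $\zeta$.

For a symmetric convex body $K\subset\mathbb R^p$, let $h_K$ be its support function and $W(K)=Eh_K(G)$. Let $\mathrm{vrad}\,K$ be the radius of a ball of equal volume. We use two standard estimates.

**Fact 3** (Milman–Pisier, see [18]) *$W(K)\le C\log(ep)\sum_{j\le p}j^{-1/2}\sup_{\dim H=j}\mathrm{vrad}(P_HK)$, where $P_H$ is orthogonal projection onto $H$.*

**Fact 4** (Two-sided Chevet inequality [19]) *If $K$ lies in the ball of radius $r$ and $\Gamma$ is a $j\times p$ standard normal matrix, the expected inradius of $\Gamma K$ is at least $W(K)-Cr\sqrt j$.*

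**Claim 1** *For every linear surjection $\Gamma:\mathbb R^p\to\mathbb R^j$,*
$$\mathrm{vrad}(\Gamma\mathcal Z_j)\le C\sqrt j\;E\det(\Gamma M\Gamma^T)^{1/(2j)}.\tag{5}$$

*Proof* Passing to the pair $(\Gamma X,Y)$, we may take $j=p$ and $\Gamma=I$. The normalization of $\bar M$ is not used here.

Put $\nu(y)=1/\sup_x\pi(x|y)$ and $v(y,t)=\mathrm{vol}\{x:U(x,y)<t\}$. Let $\mu$ have density $e^{-t}$ on $\{v>0\}$, where $v^{1/j}$ is concave. By Borell's theorem [20], the function $a\mapsto\int v^{a/j}d\mu/a!$ is log-concave. Now $\int v\,d\mu=1$, $\int d\mu=E\nu^{-1}$, and $\int v^2d\mu\ge E\nu$ by Cauchy–Schwarz. Hence $E\nu\,E\nu^{-1}\le4^j$.

The function $A(w)=\iint\sqrt{\pi(x,y)\pi(x+w,y)}\,dx\,dy$ is continuous and log-concave, with maximum $A(0)=1$. Every log-concave $F$ on $\mathbb R^j$ satisfies $\int\sqrt F\le2^j\int F/\sqrt{\sup F}$. Therefore
$$\int A=E\Big(\int\sqrt{\pi(x|Y)}\,dx\Big)^2\le4^jE\nu,\qquad\int\sqrt A\le8^jE\nu .$$
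With $S=\sqrt{\pi(X|Y)\pi(X'|Y)}$, Cauchy–Schwarz gives
$$\big(EA(D)^{-1/4}\big)^2\le E\big[A(D)^{-1/2}/S\big]\,ES\le\Big(\int\sqrt A\Big)E\nu^{-1}\le32^j .$$
Applying this bound to each affine minorant of $-\frac14\log A$ shows that $-\frac14\log A\le\psi+Cj$. So $A\ge e^{-Cj}$ on $\mathcal Z_j$, and
$$\mathrm{vol}\,\mathcal Z_j\le C^jE\nu\le C^j/E\nu^{-1}\le C^j(E\nu^{1/j})^j .$$
Finally $\nu\le(2\pi e)^{j/2}\det M^{1/2}$, because normal laws maximize entropy. □

The case $j=1$ shows that $\mathcal Z_1$ has radius at most $C$. Hence
$$\|\langle\theta,D\rangle\|_{L^q}\le Cq|\theta|,\qquad\|\mathrm{Tr}M\|_{L^q}\le Cq^2p\qquad(q\ge1).\tag{6}$$
It follows that $E|\langle\theta,D\rangle|\ge c|\theta|$, so $\mathcal Z_1$ contains a ball of radius $c$.

By (5) and Jensen's inequality, each $j$-dimensional projection of $\mathcal Z_k$ has volume radius at most $Ck/\sqrt j$ when $j\le k$. When $j>k$ the bound is $C\sqrt k$, since by Alexandrov's inequality the volume radius is at most the largest volume radius of a $\lfloor k\rfloor$-dimensional projection. The geometric mean of the $j$ largest singular values of a matrix $Q$ is at most $\min(\|Q\|,\|Q\|_{HS}/\sqrt j)$. Fact 3 therefore gives, as in [18],
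$$W(Q\mathcal Z_k)\le L\big(\sqrt k\,\|Q\|_{HS}+k\|Q\|\big).\tag{7}$$

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $M$, and put $\tau(a)=p^{-1}E\sum_{i>a}\lambda_i$.

**Claim 2** *Let $p\ge C$, $a\ge1/2$ and $\tau=\tau(a)\ge p^{-1/20}$. There is $a'\ge\tau^5\sqrt{pa}/L$ with $\tau(a')\ge c\tau$.*

*Proof* Let $\hat D_t=E[D\,|\,tD+B_t]$ for an independent Brownian motion $B$, and put $m(t)=E|D-\hat D_t|^2$. The function $m$ decreases continuously from $2p$, and $m(t)\le p/t$. The mutual information at time $t$ is $\frac12\int_0^tm$ [21]. Choose $t_*$ with $m(t_*)=\tau p/2$, and put $k_*=\max(1,pt_*)$.

*Step 1: $k_*$ is large.* Let $\Pi$ project onto the eigenvectors of $M$ with index above $a$. Then $E|\Pi D|^2=2\tau p$, so
$$\tau p\le E\langle\hat D_{t_*},\Pi D\rangle\le E\big[N\,h_{\mathcal Z_{k_*}}(\Pi D)\big],\qquad N=\|\hat D_{t_*}\|_{\mathcal Z_{k_*}} .$$
Here $EN\le2$ and $EN^2\le Cp$. Thus $\|N\|_{L^{q'}}\le C$ for the exponent $q'$ conjugate to $q=\log p$.

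Given $Y$, the vector $D$ is log-concave, and $\|\Pi M\|\le\mathrm{Tr}M/a$. Fact 2, Borell's moment inequality for seminorms, (6) and (7) bound the $L^q$ norm of the second factor. Hölder's inequality gives
$$\tau p\le L\big(\sqrt{k_*p}+k_*\sqrt{p/a}\big).$$
So $k_*\ge\tau^2\sqrt{pa}/L$. In particular $k_*=pt_*$.

*Step 2: a wide subset of $\mathcal Z_k$.* Let $t$ maximize $\sqrt t\,m(t)$ on $[0,t_*]$, and put $m=m(t)$ and $k=tm$. Then
$$m\ge\tau p/2,\qquad c\tau^3k_*\le k\le p,\qquad m(t/2)\le\sqrt2\,m,$$
and the information at time $t$ is at most $k$.

Let $\Delta=\hat D_t-\hat D_{t/2}$, and let $K$ be the intersection of $\mathcal Z_k$ with the ball of radius $\sqrt m$. Since $E|\Delta|^2\le m$, we have $E\|\Delta\|_K\le5$ and $E\|\Delta\|_K^2\le Cp$. Let $G$ be the standardized increment over $[t/2,t]$ of the innovation Brownian motion. The filtering equation gives
$$E\langle\Delta,G\rangle=\sqrt{2/t}\int_{t/2}^tm(s)\,ds\ge\sqrt{km/2}.$$
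On the other hand $\langle\Delta,G\rangle\le\|\Delta\|_Kh_K(G)$. Gaussian concentration and the same Hölder inequality bound its expectation by $5W(K)+C\sqrt{m\log p}$. Since $k\ge p^{1/4}/L$, we obtain $W(K)\ge c\sqrt{km}$.

*Step 3: a random projection.* Take $j=\lfloor c_0k\rfloor$ with $c_0$ small. Fact 4, the inclusion $K\subset(k/j)\mathcal Z_j$ and (5) give
$$cm\le E\det(\Gamma M\Gamma^T)^{1/j},$$
where $\Gamma$ is standard normal and independent of $M$.

Put $a'=j/\log p$ and $\eta=\lfloor a'\rfloor/j$. The largest $\lfloor a'\rfloor$ eigenvalues of $\Gamma M\Gamma^T$ have expected sum at most $jp$. By Weyl's inequality, the others have expected sum at most $jp\,\tau(a')$. Apply the arithmetic-geometric mean inequality to each group, and then Hölder's inequality. This yields $cm\le2p\,\tau(a')^{1-\eta}$. Since $\eta\le1/\log p$ and $\tau\ge1/p$, we conclude that $\tau(a')\ge c\tau$. □

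*Proof of Theorem 1* Start from $a=1/2$, where $\tau=1$. If $p\ge C$, apply Claim 2 a total of $\lceil\log_2\log p\rceil$ times, replacing $a$ by $\max(a,a')$ each time. The value of $\tau$ stays above $1/L$, so the claim remains applicable. Each step takes $a/p$ to at least $\sqrt{a/p}/L$. We end with $a\ge p/L$ and $\tau(a)\ge1/L$. For bounded $p$ the starting value already has these properties.

Now $\sum_{i>a}\lambda_i\le\mathrm{Tr}M^{1/2}\sqrt{\mathrm{Tr}M/a}$ and $\mathrm{Tr}M^{1/2}\le\sqrt{p\,\mathrm{Tr}M}$. By Cauchy–Schwarz and (6),
$$p^2\tau(a)^2\le C\,(p^2/a)\,E\,\mathrm{Tr}M^{1/2}.$$
This proves the theorem. □

## Appendix B: The Overlap Inequality

Claims 3 and 4 follow the method of [10, 11], and we claim no novelty for them. We include the argument to obtain the exact form needed.

Let $e^{-Q}$ be a smooth centered probability density on $\mathbb R^N$ with $c_1I\le\nabla^2Q\le c_2I$, where $c_1>0$. There is a smooth $\varphi$ with $I/c_2\le\nabla^2\varphi\le I/c_1$ whose gradient carries the law proportional to $e^{-\varphi}$ to $e^{-Q}$.

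To construct it, consider the functions with these Hessian bounds and minimum zero at the origin. Send each to the Brenier potential from its normalized law to $e^{-Q}$, translated to have minimum zero at the origin. Caffarelli's contraction theorem [22] preserves the Hessian bounds, and Schauder's theorem gives a fixed point. The translation there vanishes, because $e^{-Q}$ is centered, $\int\nabla\varphi\,e^{-\varphi}=0$ and $\nabla\varphi$ is strictly monotone. Elliptic regularity gives smoothness.

Put $g=\nabla^2\varphi^*$, $\tau=g^{-1}$, $A_{ijk}=\partial_kg_{ij}$ and $\partial_i^*=\partial_iQ-\partial_i$. Up to a constant, $Q=\langle x,\nabla\varphi^*\rangle-\varphi^*-\log\det g$. Differentiating once and twice gives
$$\partial^*\tau=x,\qquad\partial_{ij}Q=g_{ij}+\mathcal Ng_{ij}+\mathrm{Tr}(\tau\,\partial_ig\,\tau\,\partial_jg),\tag{8}$$
where $\mathcal N=\partial^*\tau\nabla=\langle x,\nabla\rangle-\mathrm{Tr}(\tau\nabla^2)$.

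For $\chi\in C_c^\infty$ set
$$h=\nabla^2\chi,\qquad B=\tau h\tau,\qquad u=\partial^*B=\tau\nabla(\mathcal N-1)\chi,\qquad f=\partial^*u=\mathcal N(\mathcal N-1)\chi .$$

**Claim 3** *These functions $f$ are dense in the orthogonal complement of the affine functions in $L^2(e^{-Q})$. They satisfy*
$$Ef^2\ge J+E\langle\nabla^2Q\,u,u\rangle,\qquad J=E\,\mathrm{Tr}(\nabla^2Q\,BgB).$$

*Proof* Write $[S,S']=\mathrm{Tr}(\tau S\tau S')$. The matrix $S=g\nabla u$ is symmetric, and integration by parts gives $Ef^2=E[S,S]+E\langle\nabla^2Q\,u,u\rangle$.

We compute $J$ by inserting (8) and integrating the term $\mathcal Ng$ by parts. We compute $E[S,h]$ from $u=\partial^*B$ and the identity $\partial_i\partial_l^*=\partial_l^*\partial_i+\partial_{il}Q$. The resulting integrands are invariant under linear changes of coordinates. At each point we may therefore take $g=I$ and $h=\mathrm{diag}(h_i)$.

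For each triple of indices put $s=h_i+h_j+h_k$ and $q=(s^2+h_i^2+h_j^2+h_k^2)/6$. The two computations give
$$J=E[h,h]+E\sum_{ijk}\big(\tfrac23sA_{ijk}\chi_{ijk}-qA_{ijk}^2\big),$$
$$E[S,h]=J+E\sum_{ijk}\big(\chi_{ijk}^2-sA_{ijk}\chi_{ijk}+qA_{ijk}^2\big).$$
Since $[S,S]\ge2[S,h]-[h,h]$ and $q\ge2s^2/9$,
$$E[S,S]-J\ge E\sum_{ijk}\Big(2\big(\chi_{ijk}-\tfrac s3A_{ijk}\big)^2+\big(q-\tfrac29s^2\big)A_{ijk}^2\Big)\ge0 .$$

Each $f$ is orthogonal to the affine functions. The metric $g$ is complete, so $\mathcal N(\mathcal N-1)$ is essentially self-adjoint on $C_c^\infty$ [23]. The identity $E[\chi f]=E[h,h]$ shows that the kernel of its closure consists of affine functions. Density follows. □

**Claim 4** *Fix finitely many nonzero vectors $n_j$. For positive numbers $b_j$, put*
$$H(b)=\inf_\theta\log\int_{\{x:\langle n_j,x\rangle\le b_j\ \forall j\}}e^{\langle\theta,x\rangle}dx .$$
*Then $H$ is concave as a function of $(\log b_j)$.*

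*Proof* Let $F$ be smooth and convex, with bounded second derivative, vanishing exactly on $(-\infty,1]$. Replace the indicator of the polyhedron by $e^{-Q_s}$, where
$$Q_s(x)=\alpha|x|^2/2+\sum_jF\big(e^{s\gamma_j}\langle n_j,x\rangle\big).$$
After rescaling the $n_j$, it suffices to bound the second derivative in $s$ at $s=0$.

The minimizing $\theta$ centers the density. Under that density the second derivative equals $Ef_0^2-E\ddot Q$, where $f_0$ is $\dot Q$ minus its projection on the affine functions. With $x_j=\langle n_j,x\rangle$, the identity $\partial^*\tau=x$ gives
$$E\ddot Q=\sum_j\gamma_j^2E\big[F''(x_j)\big(n_j^T\tau n_j+x_j^2\big)\big].$$
For $f$ as in Claim 3, integration by parts gives
$$E[f_0f]=\sum_j\gamma_jE\big[F''(x_j)\big(n_j^TBn_j+x_j\langle n_j,u\rangle\big)\big].$$
We have $(n^TBn)^2\le(n^T\tau n)(n^TBgBn)$ and $\sum_jF''(x_j)n_jn_j^T\le\nabla^2Q$. Cauchy–Schwarz and Claim 3 give $(E[f_0f])^2\le E\ddot Q\,Ef^2$. By density, $Ef_0^2\le E\ddot Q$.

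Now multiply $F$ by a constant tending to infinity, and then let $\alpha\downarrow0$. The first limit is decreasing and commutes with the infimum. The second commutes with it because the functions of $\theta$ increase and have compact sublevel sets. □

*Proof of Theorem 2* Write $k=\mathrm{KL}(\rho\|\pi)$.

*Step 1: the case $n\le p$.* Let $K\subset\mathbb R^N$ be the closed epigraph of $U$, where $N\le2p+1$. Lift $\rho$ and $\pi$ to $K$ by letting the last coordinate $t$ equal $U$ plus an independent standard exponential. Write the two means as $z\pm v$, where $v=(w,0,d)$. The average of the two differential entropies is $z_N-k/2$.

Represent $K-z$ by countably many inequalities $\langle n_j,x\rangle\le b_j$, and put $r_j=\langle n_j,v\rangle$. By Jensen's inequality, for any finite subfamily, $H(b-r)$ and $H(b+r)$ are at least the corresponding entropies. Claim 4 gives $H(\sqrt{b^2-r^2})\ge z_N-k/2$. Moreover
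$$\sqrt{1-\epsilon^2}\,\sqrt{b_j^2-r_j^2}\le b_j-\epsilon|r_j| .$$
Scale, take the linear function $-t$ in the infimum, and let the subfamily increase. The integrals are eventually finite, because $U$ has bounded sublevel sets. We obtain
$$\beta:=\int_{(K+\epsilon v)\cap(K-\epsilon v)}e^{-t}\ \ge\ e^{-k/2}(1-\epsilon^2)^{N/2}.$$
Integrating out $t$ gives
$$\beta=\iint\min\big\{e^{\epsilon d}\pi(x+\epsilon w,y),\,e^{-\epsilon d}\pi(x-\epsilon w,y)\big\}\,dx\,dy .$$
Thus $\beta\le e^{-\epsilon|d|}$ and $\beta\le e^{\epsilon|d|-\Phi(\epsilon w)}$. Multiplying these gives $e^{-\Phi(\epsilon w)}\ge\beta^2$, as required.

*Step 2: reduction to that case.* We use repeated bisection, as in the localization method of [24]. Put $e(y)=E_\rho[X|y]-E_\pi[X|y]$. Cycle through all sets of $p+1$ coordinates of $Y$. At each stage, cut every current cell by a hyperplane in the chosen coordinates that halves its probability and all $p$ integrals of $e$ over it. Such a hyperplane exists by the ham sandwich theorem.

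Condition on the limiting $\sigma$-field. By martingale convergence, $(X,Y)$ remains log-concave and $e(Y)$ still has mean $2w$. The conditional laws of $X$ given $Y$ are unchanged.

No $p+1$ coordinates of $Y$ can have a limiting density. If they did, the probabilities of half-spaces in those coordinates would converge uniformly, whereas each cut in them changes such a probability from $1/2$ to $1$. The limiting covariance of $Y$ therefore has rank at most $p$.

Apply Step 1 on the affine hull of each conditional law, and average. The conditional relative entropies average to $k$, so Jensen's inequality completes the proof. □

## Appendix C: Proofs of the Lemmas

### Proof of Lemma 1

Let $A_t$ be the conditional covariance of $\xi$ given $t\xi$ plus a Brownian motion. In terms of the innovation $B$, stochastic localization [13] gives
$$\xi=\int_0^\infty A_t\,dB_t,\qquad dA_t=\sum_iH_i\,dB_i-A_t^2\,dt,$$
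where the $H_i$ are the slices of the third central moment tensor. The Poincaré inequality of Fact 2, applied to quadratics, gives $\|\sum H_i^2\|\le C\log(ep)\|A_t\|^3$.

Let $\vartheta$ be the first time an eigenvalue of $A_t$ leaves $[1/2,2]$, and put $\alpha=c/\ell^2$. The matrix Freedman inequality [25] gives $\Pr(\vartheta<\alpha)\le\delta$.

(a) Put $Q_t=(2A_t)^{-1}1_{t<\vartheta}$. With an independent Brownian motion $B''$, define the Brownian motion $B'=\int Q\,dB+\int(I-Q^2)^{1/2}dB''$, and let $G=B'_\alpha/\sqrt\alpha$. Representing functions of $G$ as stochastic integrals against $B'$ shows that
$$E[\xi|G]=\tfrac12E[B'_{\alpha\wedge\vartheta}|G].$$
The claim follows from $E|B'_\alpha-B'_{\alpha\wedge\vartheta}|^2\le p\alpha\delta$.

(b) Let $\mu$ be the law of $\xi$, and put $\mu'(S)=\Pr(\xi\in S,\vartheta\ge\alpha)$. On this event the martingale has quadratic variation at most $4\alpha I$ at time $\alpha$, and the conditional law of $\xi$ at that time is $\alpha$-strongly log-concave. Hence $\mu'(\langle\theta,x\rangle>s)\le e^{-\alpha s^2/4}$ for unit $\theta$.

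Start with a centered ball $K$ of probability at least $1-\delta$. Whenever a set $S=K\cap\{\langle\theta,x\rangle>s\}$ with $s\ge\sqrt{8\ell/\alpha}$ has $\mu(S)>e^{-\alpha s^2/8}$, remove it from $K$. The process terminates, because $s$ is bounded by the radius of the ball. The removed sets are disjoint and satisfy $\mu'(S)\le\delta\mu(S)$. Their total probability is therefore at most $\delta/(1-\delta)$. The remaining set is convex and has the required tails. □

### Proof of Lemma 2

*Step 1: a normal component independent of $Y$.* Let $\|\cdot\|_1$ denote the nuclear norm. Let $Q$ have singular values $q_1\ge\dots\ge q_p$, and let $P_j$ project onto its first $j$ left singular vectors. Theorem 1, applied to $(P_jX,Y)$, gives
$$E\|M^{1/2}Q\|_1\ge\max_jq_jE\|M^{1/2}P_j\|_1\ge\max_jjq_j/L\ge\|Q\|_1/L .$$
The left side is the support function of the compact convex set of matrices $E[M^{1/2}S(Y)]$ with $\|S(Y)\|\le1$. So some such $S$ satisfies $E[M^{1/2}S(Y)]=I/L$.

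Apply Lemma 1(a) to $M^{-1/2}(X-E[X|Y])$ conditionally on $Y$. Write the normal vector in that coupling as $SG+(I-SS^T)^{1/2}G'$, where $G$, $G'$ and $Y$ are independent. Averaging over $Y$ gives
$$\Psi(G):=E[X-EX|G]=\sigma G+r(G),\qquad\|r(G)\|_{L^2}\le p\sqrt\delta,\qquad\sigma=c/(\ell L).\tag{9}$$

*Step 2: the choice of $k$.* Let $\zeta_s=su+B_s$, $\hat u_s=E[u|\zeta_s]$ and $a_s=E|\hat u_s|^2$. The function $a_s$ is nondecreasing, and $a_s\ge1-p/s$. Since $Eu=0$, Pinsker's inequality gives $a_s\le2I(u;\zeta_s)\le s$. So some power of two $k\in[1/2,4p]$ satisfies $a_k-a_{k/2}\ge c/\log(ep)$.

The innovation $G=k^{-1/2}(\zeta_k-\int_0^k\hat u_s\,ds)$ is standard normal. Let $\zeta$ be a copy of $\zeta_k$ that is conditionally independent of the path given $u$. Put $\bar u_s=E[\hat u_s|u]$, so that $E\langle\bar u_s,u\rangle=a_s$ and $E|\bar u_s|^2\le a_s$. Then
$$E\langle u,E[G|\zeta]\rangle=k^{-1/2}\int_0^kE\langle\bar u_k,u-\bar u_s\rangle\,ds\ge k^{-1/2}\int_0^k\frac{a_k-a_s}2\,ds\ge\frac{c\sqrt k}{\log(ep)}.$$
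Also $I(G;\zeta)\le I(u;\zeta)\le k/2$.

*Step 3: the translations.* In the coupling (9), replace the law of $G$ by the conditional law given $\zeta$ from Step 2. This produces a law $\rho_\zeta$ for $(X,Y)$ with the original $Y$-marginal and with $E\,\mathrm{KL}(\rho_\zeta\|\pi)\le k/2$. It shifts the mean of $X$ by $d(\zeta)=E[\Psi(G)|\zeta]$.

Taking $\delta=(2p)^{-C}$ in (9) makes the error negligible, so $E\langle u,d(\zeta)\rangle\ge\sqrt k/L$. Put $\epsilon^2=k/(8p)$ and $w=\epsilon d/2$, and apply Theorem 2. □

### Proof of Lemma 3

*Step 1: a transport inequality.* Put $\lambda_w(x)=E[\,|\langle\nabla_xU,w\rangle|\mid X=x]$ and $\Omega=-\log\omega$. Differentiating the convex function $\Omega$ at $(x,0)$ gives
$$\Omega(x',w)\ge V(x)+\langle\nabla V(x),x'-x\rangle+\lambda_w(x).$$
Let $\nu_w$ be the probability density $e^{\Phi(w)}\omega(\cdot,w)$. Let $\mu$ have finite entropy and finite Fisher information $\mathcal I(\mu)$ relative to $\pi_X$. Integrate the inequality along the optimal map from $\mu$ to $\nu_w$, and add the above-tangent inequality for entropy, as in the proof of the HWI inequality [26]. This gives
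$$E_\mu\lambda_w+\mathrm{KL}(\mu\|\pi_X)\le\Phi(w)+W_2(\mu,\nu_w)\sqrt{\mathcal I(\mu)} .$$
The log-Sobolev inequality implies $W_2^2(\cdot,\pi_X)\le2\kappa\,\mathrm{KL}(\cdot\|\pi_X)$ [26], and $\nu_w\le e^{\Phi(w)}\pi_X$. Hence
$$E_\mu\lambda_w\le\Phi(w)+2\sqrt{\kappa\,\big(\Phi(w)+\mathrm{KL}(\mu\|\pi_X)\big)\,\mathcal I(\mu)} .\tag{10}$$

*Step 2: the worst direction.* Write $Z=Z_t$. The map $w\mapsto E[\lambda_w(X)|Z]$ is a seminorm. Let $\Lambda$ be its maximum on the unit sphere. There is a unit vector $u=u(Z)$ for which the seminorm dominates $\Lambda|\langle u,w\rangle|$. Give $u$ an independent random sign.

Suppose the event $\mathcal B=\{\Lambda\ge\Lambda_0\}$ has probability $e^{-s}>0$. Apply Lemma 2 to the law of $u$ given $\mathcal B$, and let $\mu_\zeta$ be the law of $X$ given $\mathcal B$ and $\zeta$. In the rest of this step, expectations are conditional on $\mathcal B$.

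The law of $(X,Z)$ given $\mathcal B$ and $\zeta$ has expected relative entropy at most $s+k/2$ with respect to the original law. By the chain rule, this is the sum of $E\,\mathrm{KL}(\mu_\zeta\|\pi_X)$ and a term for $Z$ given $X$. The gradient of $\log(d\mu_\zeta/d\pi_X)$ is the conditional mean of $Z-tX$ given $X$, $\mathcal B$ and $\zeta$. Its squared length is at most $2t$ times the corresponding conditional relative entropy. Therefore
$$E\,\mathrm{KL}(\mu_\zeta\|\pi_X)\le s+k/2,\qquad E\,\mathcal I(\mu_\zeta)\le t(2s+k).$$
Average (10) with $\mu=\mu_\zeta$ and $w=w(\zeta)$. Since $\kappa t\ge1$,
$$\frac{\Lambda_0k}{L\sqrt p}\le C(s+k)\sqrt{\kappa t}.$$
As $k\ge1/2$, it follows that
$$\Pr\big(\Lambda>L(1+s)\sqrt{p\kappa t}\big)\le e^{-s}\qquad(s\ge0).\tag{11}$$

*Step 3: finite translations.* Given $Z$, the pair has potential $U_Z=U+t|x|^2/2-\langle Z,x\rangle$. Its density is within $L^1$ distance $(\Lambda+E[|B_t|\mid Z])|w|$ of its translates by $\pm w$. So the conditional probability that either translation increases $U_Z$ by at least $1/2$ is at most a constant times that quantity.

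The increments of $U$ exceed those of $U_Z$ by at most $|\langle B_t,w\rangle|$. Markov's inequality now gives
$$\Pr(R(w)\ge1|Z)\le C\big(\Lambda+E[|B_t|\mid Z]\big)|w| .$$
By Jensen's inequality and normal tails, $E[|B_t|\mid Z]\le C\sqrt{t(p+\log(1/\delta))}$ with probability at least $1-\delta$. Together with (11), this proves (2).

Integrating (11) at $t=1/\kappa$ gives $E\lambda_w(X)\le Cp|w|$, and hence $\Pr(R(w)\ge1)\le Cp|w|$. A ball of radius $\eta$ lies in the convex hull of the points $\pm\sqrt p\,\eta e_i$. Convexity of $R$ and a union bound prove (3). □

### Proof of Lemma 4

Let $\mathcal F_t$ be the filtration of $Z$, and let $\pi_t$ be the law of $X$ given $\mathcal F_t$. This law is $t$-strongly log-concave. Put $e(x)=E[(1_A(x)-g(Y))^2|X=x]$ and $a=\pi_X(A)$.

*Step 1: localization.* Let $\vartheta$ be the first time $t\ge1/\kappa$ at which $\pi_t(A)=1/2$. The Poincaré inequality implies [8] that
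$$E\,\mathrm{Var}(1_A(X)|Z_t)\ge\frac{a(1-a)}{1+\kappa t}.$$
A continuous martingale that starts at $q$ and ends in $\{0,1\}$ hits $1/2$ with probability at least $2q(1-q)$. Hence $\Pr(\vartheta<\infty)\ge a(1-a)$.

Put $J=\lceil2\log_2(p^3/\delta)\rceil$ and $t_j=2^j/\kappa$. The event that (3) fails, or that (2) fails at one of $t_0,\dots,t_J$, has probability at most $C\ell\delta$. Call the history up to $\vartheta<\infty$ *good* if this event has conditional probability at most $10^{-3}$. Good histories have probability at least $a(1-a)-C\ell\delta$.

It suffices to show that on each good history
$$\int e\,d\pi_\vartheta\ge c/m,\qquad m=\lceil C\ell^C\sqrt{p\kappa}\,\rceil .\tag{12}$$
Fix such a history, and condition on it from now on.

*Step 2: a transport map that enters $A$.* Let $\mu_0=\pi_\vartheta=e^{-V_\vartheta}$. Smoothing $\frac12+1_A$ gives a probability measure $\mu_1=\phi\mu_0$ with $\phi$ smooth, $1/3\le\phi\le2$ and $\mu_1(A)\ge0.7$. The Brenier map from $\mu_0$ to $\mu_1$ is a smooth diffeomorphism [27].

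Let $x+b(x)$ denote either this map or its inverse. The Monge–Ampère equation and strong convexity give
$$\log\det(I+\nabla b)\ge\langle\nabla V_\vartheta,b\rangle+\vartheta|b|^2/2-\log3 .$$
Integrate against $\mu_0$ and use $E\,\mathrm{div}\,b\le E\langle\nabla V_\vartheta,b\rangle$, which follows by cutoffs since $\mathrm{div}\,b\ge-p$. Because $r-\log(1+r)\ge c\min(r^2,|r|)$, we obtain
$$E_{\mu_0}|b|\le C/\sqrt\vartheta,\qquad E_{\mu_0}\|\nabla b\|_{HS}\le C.\tag{13}$$

*Step 3: short moves along $b$ have large overlap.* Put $b_j=E[b(X)|\mathcal F_{t_j}]$ if $t_j\ge\vartheta$, and $b_j=0$ otherwise. Put $b_{-1}=0$. Caffarelli's theorem and the Gaussian $L^1$ Poincaré inequality show that a $t$-strongly log-concave law satisfies $E|b-Eb|\le Ct^{-1/2}E\|\nabla b\|_{HS}$. With (13), this gives
$$E|b(X)-b_j|\le Ct_j^{-1/2}\qquad(-1\le j\le J).$$

Write $b(X)/(2m)$ as the average of the $J+2$ vectors
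$$w_j=\frac{(J+2)(b_j-b_{j-1})}{2m}\quad(0\le j\le J),\qquad w_{J+1}=\frac{(J+2)(b(X)-b_J)}{2m}.$$
For $j\le J$, the vector $w_j$ vanishes when $t_j<\vartheta$ and is $\mathcal F_{t_j}$-measurable otherwise. So the probability that (2) holds at $t_j$ and $R(w_j)\ge1$ is at most
$$L\ell\sqrt{p\kappa t_j}\;E|w_j|\le L\ell^2\sqrt{p\kappa}/m .$$
For large enough constants in $m$, these probabilities sum to at most $10^{-3}$, and $\Pr(|w_{J+1}|>\delta/p^3)\le10^{-3}$. By convexity of $R$,
$$\Pr\big(R(b(X)/(2m))\ge1\big)\le0.003 .$$
Since $\omega(x,w)=\pi_X(x)E[e^{-R(w)}|X=x]$, we have
$$\omega\big(x,b(x)/(2m)\big)\ge\pi_X(x)/6\tag{14}$$
outside a set of $\mu_0$-measure $0.006$. That set has $\mu_1$-measure at most $0.012$.

*Step 4: crossing the boundary of $A$.* Let $x_0\sim\mu_0$, let $x_1$ be its image, and put $x_s=(1-s)x_0+sx_1$. Let $\mu_s$ be the density of $x_s$. The function
$$\Delta(s)=(1-s)V(x_0)+sV(x_1)-V(x_s)$$
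is concave and nonnegative. Concavity of $\log\det$ gives
$$\mu_s(x_s)\le\mu_0(x_0)^{1-s}\mu_1(x_1)^s\le2e^{-\Delta(s)}\mu_0(x_s).$$
Thus $\mu_s\le2\mu_0$ and $Ee^{\Delta(1/2)}\le2$. Also $\Pr(x_0\notin A,\,x_1\in A)\ge0.2$. With probability at least $0.1$, therefore, all of the following hold:

1. $x_0\notin A$ and $x_1\in A$.
2. $\Delta\le C$ on $[0,1]$.
3. Inequality (14) holds at $x_0$ for the map and at $x_1$ for its inverse.

Consider such a segment, and put $w=(x_1-x_0)/(2m)$. Since $\omega(x,w)\le\pi_X(x\pm w)$, inequality (14) and convexity give $|V(x_1)-V(x_0)|\le Cm$. Log-concavity of $\omega$ now yields, whenever $x_s\pm w$ lie on the segment,
$$\omega(x_s,w)\ge\tfrac16\,\pi_X(x_0)^{1-s}\pi_X(x_1)^s\ge c\,\pi_X(x_s\pm w).$$
So the conditional laws of $Y$ at consecutive points $x_{i/m}$ and $x_{(i+1)/m}$ have overlap at least $c$.

For some $i$, exactly one of these two points lies in $A$. Since $g^2+(1-g)^2\ge1/2$, we get $e(x_{i/m})+e(x_{(i+1)/m})\ge c$. Taking expectations,
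$$c\le\sum_{i=0}^m\int e\,d\mu_{i/m}\le2(m+1)\int e\,d\mu_0 .$$
This is (12). □

## References

1. K. Nygren. Variance, eigenvalue, and correlation structure inequalities with applicability to the convergence of two-block Gibbs samplers. Manuscript.
2. H. Raiffa and R. Schlaifer. *Applied Statistical Decision Theory*. MIT Press, 1968.
3. J. S. Liu, W. H. Wong and A. Kong. Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika*, 81:27–40, 1994.
4. D. A. van Dyk and X.-L. Meng. The art of data augmentation. *J. Comput. Graph. Statist.*, 10:1–50, 2001.
5. G. O. Roberts and S. K. Sahu. Approximate predetermined convergence properties of the Gibbs sampler. *J. Comput. Graph. Statist.*, 10:216–229, 2001.
6. F. Ascolani, H. Lavenant and G. Zanella. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858, 2024.
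7. Y. Kook and S. S. Vempala. Spectral gaps of Hit-and-Run and Coordinate Hit-and-Run. arXiv:2608.16878, 2026.
8. Y. Chen, S. Chewi, A. Salim and A. Wibisono. Improved analysis for a proximal algorithm for sampling. *Conference on Learning Theory*, 2022.
9. V. Natarovskii, D. Rudolf and B. Sprungk. Quantitative spectral gap estimate and Wasserstein contraction of simple slice sampling. *Ann. Appl. Probab.*, 31:806–825, 2021.
10. OpenAI. The logarithmic Brunn–Minkowski conjecture. Preprint, github.com/openai/math, 2026.
11. Y. Liu, Q. Sun and G. Xiong. The centered logarithmic Brunn–Minkowski inequality. arXiv:2610.10152, 2026.
12. OpenAI. A dimension-free logarithmic Sobolev inequality for subgaussian log-concave measures. Preprint, github.com/openai/math, 2026.
13. R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 23:532–569, 2013.
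14. Y. Chen and R. Eldan. Hit-and-Run mixing via localization schemes. *Discrete Comput. Geom.*, 75:747–794, 2026.
15. B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, Paper 4, 2023.
16. R. Eldan and J. Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. arXiv:1306.3696, 2013.
17. P. Bizeul and B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog factors. Preprint, 2025.
18. E. Milman. On the mean-width of isotropic convex bodies and their associated $L_p$-centroid bodies. *Int. Math. Res. Not.*, 2015.
19. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
20. C. Borell. Complements of Lyapunov's inequality. *Math. Ann.*, 205:323–331, 1973.
21. D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory*, 51:1261–1282, 2005.
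22. L. A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 214:547–563, 2000.
23. P. R. Chernoff. Essential self-adjointness of powers of generators of hyperbolic equations. *J. Funct. Anal.*, 12:401–414, 1973.
24. L. Lovász and M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms*, 4:359–412, 1993.
25. J. A. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 16:262–270, 2011.
26. F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 173:361–400, 2000.
27. D. Cordero-Erausquin and A. Figalli. Regularity of monotone transport maps between unbounded domains. *Discrete Contin. Dyn. Syst.*, 39:7101–7112, 2019.
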